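# The Price of the Spectral Gap in Kalman Filtering for Unknown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline design of a Kalman filter (KF) for an unknown linear system: a filter is computed from $N$ outputs and is then run forever. Tsiamis, Matni and Pappas bounded its steady-state error by $\tilde O(1/\sqrt N)$ times a factor that grows polynomially as the spectral gap $\gamma=1-\rho(A)$ closes. They asked whether other architectures share this dependence. We answer the question for all linear filters. Matching the forecasts of the true KF to accuracy $\epsilon$, with probability $1-\delta$, takes
$$N=\Theta\Big(\frac{\log(1/\delta)}{\epsilon^2}\,\log\big(\mathrm e+\epsilon^2/\gamma\big)\Big)$$
samples. The upper bound comes from a polynomial-time method that adds data-driven notches to a least squares predictor. It allows multiple outputs and arbitrary Jordan structure. The lower bound holds for every state dimension $n\ge2$, even for time-varying filters. For state estimation up to a similarity transformation, we obtain error $O(\sqrt{\log(1/\delta)/N})$, with no dependence on the gap and no $\log N$ factor, even when $\rho(A)=1$.

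## 1. Introduction

The Kalman filter is the optimal predictor for a linear system driven by Gaussian noise, but it requires a model. When only data are available, a common approach is to identify a model, design a filter, and deploy it unchanged. Tsiamis, Matni and Pappas (2020), henceforth TMP, gave the first end-to-end analysis of this approach. Write
$$\eta\triangleq\frac{\log(1/\delta)}{N},$$
and let $\Gamma$ be the steady-state covariance of the state. Their main theorem bounds the root mean square state error of the certainty equivalent (CE) filter by
$$\tilde O\big(\sqrt{\eta\,(1+\operatorname{tr}\Gamma)}\big),\tag{1}$$
where $\tilde O$ hides other system parameters and powers of $\log N$. Their robust filter obeys a similar bound. For a system of order $n$ with spectral gap $\gamma$, the trace of $\Gamma$ can be of order $\gamma^{1-2n}$. TMP left open whether a different prediction architecture could avoid this loss.

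The answer depends on the coordinates in which the state is requested. Our contributions are the following.

i) The basis-free form of the state is the vector of optimal output forecasts. For it, we construct a notched filter with squared error $O(\eta\log(\mathrm e+\eta/\gamma))$ whenever this quantity is at most one. The dependence on the gap is exponentially better than in (1), and it disappears for $\gamma\ge\eta$.

ii) We prove that no linear filter does better. The bounds match jointly in $N$, $\delta$ and $\gamma$.

iii) If the state is only required up to some well-conditioned similarity, the CE filter has error $O(\sqrt\eta)$ for all $\rho(A)\le1$.

iv) In the balanced basis used in the formal theorem of TMP, we remove the logarithms from (1). We also show that a polynomial dependence on the gap is unavoidable in that basis.

**Related work.** TMP rely on the identification bounds of Tsiamis and Pappas (2019). Later work moved mostly to online prediction, where polylogarithmic regret is possible even for marginally stable systems (Tsiamis and Pappas, 2020; Ghai et al., 2020; Rashidinejad et al., 2020; Qian and Zheng, 2025). Those predictors never stop learning. Our lower bound shows that their independence of the gap cannot survive freezing the predictor.

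Stamouli et al. (2024) obtain rates without logarithms for the prediction error method. Their result concerns expected error over the training horizon, and its ARMA application assumes a stable scalar model with bounded noise. Ye et al. (2026) show that outputs alone cannot recover the state in its original basis, so some convention on the basis is needed. Zhang et al. (2023) and Talebi et al. (2023) learn the KF with additional access to the state or the dynamics. We know of no earlier bound for an offline filter that is logarithmic in the gap, and of no earlier lower bound of this kind.

Several of our tools are classical.

- Notches of the form $a(z^{-1})/a(rz^{-1})$ appear in Nehorai (1985).
- The description of observers by a Sylvester equation is due to Luenberger (1964).
- Least favorable spectral densities come from minimax robust prediction (Hosoya, 1978; Franke, 1985).
- Our estimator is a variant of the prefiltering and multistage methods of Steiglitz and McBride (1965) and Hannan and Rissanen (1982).
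- Its analysis uses the small-ball method of Simchowitz et al. (2018) and the self-normalized bound of Abbasi-Yadkori et al. (2011).

**Paper structure.** Section 2 states the problem. Sections 3 and 4 analyze the CE and notched filters for a given estimate. Section 5 gives the end-to-end upper and lower bounds, and Section 6 concludes. The Appendix contains the identification algorithm and all proofs.

**Notation.** Signals vanish at negative times. Filters are power series $G=\sum_{t\ge0}G_tw^t$ in the delay $w=z^{-1}$, and $[G]_j$ is the truncation of $G$ to degree $j$. For $s\ge0$, the discounted norm
$$\|G\|_s^2\triangleq\sum_{t\ge0}\mathrm e^{-2st}\|G_t\|_F^2$$
is the mean of $\|G(w)\|_F^2$ over the circle $|w|=\mathrm e^{-s}$. Thus $\|G\|_0$ is the $\mathcal H_2$ norm. We write $\|G\|_\infty$ for the $\mathcal H_\infty$ norm. The *inverse roots* of $\prod_i(1-\alpha_iw)$ are the $\alpha_i$, which may be zero.

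The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The expressions $O(\cdot)$, $\Theta(\cdot)$ and "small enough" involve constants that depend on the parameters $n,m,M,\bar\rho$ below. These constants never depend on $\gamma$, $N$ or $\delta$.

## 2. Problem Formulation

As in TMP, the system is given in innovation form:
$$x_{k+1}=Ax_k+Ke_k,\qquad y_k=Cx_k+e_k,\qquad x_0=0.\tag{2}$$
Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and the $e_k$ are i.i.d. $\mathcal N(0,R)$. Put $F=A-KC$ and
$$\mathcal O_j=[C;\,CA;\,\dots;\,CA^{j-1}],\qquad\mathcal K_j=[K,\,FK,\,\dots,\,F^{j-1}K],$$
with $\mathcal O=\mathcal O_n$ and $\mathcal K=\mathcal K_n$.

**Assumption 1.** The numbers $n$, $m$, $M\ge1$ and $\bar\rho\in(0,1)$ are known. For some $\gamma\in[0,1/4]$, the system belongs to the class $\mathcal S_\gamma$ defined by
$$\|A\|,\|K\|,\|\mathcal O\|,\|R\|,\|R^{-1}\|\le M,\qquad\sigma_n(\mathcal O),\sigma_n(\mathcal K)\ge 1/M,$$
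$$\rho(F)\le\bar\rho,\qquad\rho(A)\le1-\gamma.$$

Every system covered by the end-to-end theorem of TMP lies in such a class. Throughout, $\delta\in(0,1/16]$ and $\rho_1=(1+\bar\rho)/2$.

We have $y=He$ and $e=Wy$, where
$$H=I+wC(I-wA)^{-1}K,\qquad W=H^{-1}=I-wC(I-wF)^{-1}K.$$
Let $a=\det(I-wA)$ and $b=\det(I-wF)$. Then $aH$ and $bW$ are matrix polynomials of degree at most $n$, and $\det H=b/a$.

An *offline method* maps $y_0,\dots,y_N$, possibly with randomization, to a *linear filter*, whose output at time $k$ is $\sum_{t=1}^kG_{k,t}y_{k-t}$. This includes the filter class of TMP followed by any linear read-out. The coefficients are then held fixed, and errors are measured on a fresh trajectory by
$$\operatorname{rms}(\xi)^2\triangleq\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\xi_k\|^2 .$$
For stable systems and stable time-invariant filters, this is the almost sure time average used by TMP. We consider two errors:
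$$\tilde J(S)\triangleq\operatorname{rms}(\tilde x-Sx),\qquad J\triangleq\operatorname{rms}(\tilde X-\mathcal Ox).$$

The first is the error of a state estimate $\tilde x$ in the basis $S$. The formal theorem of TMP uses a *balancing* $S$. This means that $\mathcal O_{f_0}^*\mathcal O_{f_0}=\mathcal K_{p_0}\mathcal K_{p_0}^*$ in the coordinates $Sx$, for given horizons $f_0,p_0\ge n$.

The second involves no choice of basis, because $\mathcal Ox_k$ stacks the optimal forecasts of $y_k,\dots,y_{k+n-1}$ given the past. For $m=1$, it is the state error in observability canonical form. With $\tilde X=\hat{\mathcal O}\tilde x$, the results of TMP give the bound (1) for $J$ as well.

**Problem 1 (Optimal end-to-end sample complexity).** Determine how small an offline method can make these errors, with probability $1-\delta$ and uniformly over $\mathcal S_\gamma$, as a function of $N$, $\delta$ and $\gamma$.

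## 3. Gap-Free Guarantees for Certainty Equivalent Kalman Filtering

Given estimates $\hat A,\hat C,\hat K$ with $\hat F=\hat A-\hat K\hat C$ stable, the CE filter is
$$\tilde x_{k+1}=\hat F\tilde x_k+\hat Ky_k,\qquad\tilde x_0=0.$$

**Theorem 1 (CE filtering without a gap).** Consider a system in $\mathcal S_0$, and let $\|S_0\|,\|S_0^{-1}\|=O(1)$. Suppose that $(\hat A,\hat C,\hat K)$ is within $\epsilon$ of $(S_0AS_0^{-1},CS_0^{-1},S_0K)$, with $\epsilon$ small enough. Then $\hat F$ is stable, and there is an $S$ such that
$$\|S-S_0\|=O(\epsilon),\qquad\tilde J(S)=O(\epsilon).$$

This also applies to the estimates of TMP. The factor $\operatorname{tr}\Gamma$ in (1) therefore comes from a small misalignment of bases, multiplied by a large state.

The matrix $S$ depends on the unknown system, so Theorem 1 does not control forecasts. The error $\hat C\tilde x-Cx$ still contains the term $(\hat CS-C)x$. The next section treats forecasts with a different filter.

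## 4. Estimation Guarantees for Notched Kalman Filtering

For an estimate $\hat W$ of $W$, define the whitening error
$$E\triangleq R^{-1/2}(\hat WH-I)R^{1/2}.\tag{3}$$
Steady-state performance is governed by $\|E\|_0$. Data only control $\|E\|_s$ for $s$ of order $\eta$, which locates a pole near the unit circle to within about $\eta$. We therefore attenuate a whole band of that width around each estimated pole.

Let $\hat W=\hat Q/q$, where $\hat Q$ is a matrix polynomial and $q$ is scalar. Given a width $h>0$ and a gap $\gamma>0$, set $\hat a=\det\hat Q$ and
$$r=\mathrm e^{-h},\qquad\ell=\big\lceil6+12\log(1+h/\gamma)\big\rceil,\qquad B(w)=\Big(\frac{\hat a(rw)}{\hat a(r^2w)}\Big)^{\ell}.$$
Let $\tilde W=B\hat W$, and let $\tilde H=\tilde W^{-1}$ as a formal power series. The *notched filter* outputs the vector $\tilde X$ with blocks
$$\tilde X^{(j)}=w^{-j}\big(I-[\tilde H]_j\tilde W\big)y,\qquad j=0,\dots,n-1.\tag{4}$$
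The bracket equals $(\tilde H-[\tilde H]_j)\tilde W$, so it is divisible by $w^{j+1}$. The filter is thus strictly causal and time-invariant. It has $O(\ell)$ states.

**Theorem 2 (Notched Kalman filter).** Consider a system in $\mathcal S_\gamma$ with $\gamma>0$. Let $\hat Q$ and $q$ have degree at most $2n$, with $\hat Q(0)=I$ and $q(0)=1$. Let the inverse roots of $q$ have modulus at most $\rho_1$. If $\|E\|_s\le\epsilon$ and
$$\max\{2ns,\;10^4m\epsilon^2\}\le h\le\frac{1-\bar\rho}{100\,nm},\tag{5}$$
then the filter (4) is stable and
$$\log(1+J^2)\le6n^7m^2M^5\,h\ell .$$

The cost is the width $h$ of the notches times their logarithmic depth $\ell$. No separation of the poles is needed.

## 5. End-to-End Sample Complexity

We combine Theorems 1 and 2 with Algorithm 1 of Appendix C, which consists of two least squares problems and two singular value decompositions. The whole design takes a number of arithmetic operations polynomial in $N,n,m$ and $\log(1/\gamma)$.

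**Theorem 3 (End-to-end guarantees).** There is a constant $c_0=c_0(n,m,M,\bar\rho)$ with the following property. If $N\ge c_0\log(1/\delta)$, then for every system in $\mathcal S_\gamma$ the following hold with probability at least $1-\delta$.

(a) *Forecasts.* If $\gamma>0$, the notched filter satisfies
$$\log(1+J^2)\le c_1\,\eta\log(\mathrm e+\eta/\gamma),$$
where $c_1$ is polynomial in $n$, $m$, $M$ and $\log\frac1{1-\bar\rho}$.

(b) *State up to similarity.* For every $\gamma\ge0$, the CE filter satisfies $\tilde J(S)=O(\sqrt\eta)$ for some $S$ with $\|S\|,\|S^{-1}\|=O(1)$. In the same basis, $\hat A,\hat C,\hat K$ have error $O(\sqrt\eta)$.

(c) *Balanced state.* If $\gamma>0$, the CE filter of the balanced estimate satisfies $\tilde J(S)=O(\sqrt{\eta(1+\operatorname{tr}\Gamma)})$ for some balancing $S$. The constant may depend on $f_0$, but not on $p_0$.

Only part (a) uses the value of $\gamma$. The next result shows that it cannot be improved.

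**Theorem 4 (Lower bound for all linear filters).** Let $n\ge2$, $m\ge1$ and $M\ge M_0(n)$, where $M_0(n)$ depends only on $n$. Let $0<\gamma\le1/4$ and $\eta\le1$. Suppose that an offline method achieves $J\le\epsilon$ with probability at least $1-\delta$ on every system in $\mathcal S_\gamma$. Then
$$\log(1+\epsilon^2)\gtrsim\eta\log(\mathrm e+\eta/\gamma).$$
This holds even if only the one-step forecast is scored.

For $N\ge c_0\log(1/\delta)$, the optimal error thus obeys
$$1+J^2=(\mathrm e+\eta/\gamma)^{\Theta(\eta)}.$$
Letting $\gamma\to0$ shows that no offline method has a finite forecasting guarantee on $\mathcal S_0$. The inverse of $x\mapsto x\log(\mathrm e+x)$ is of order $y/\log(\mathrm e+y)$, which gives the following corollary.

**Corollary 5 (Sample complexity).** For the classes of Theorem 4 and small enough $\epsilon$, the number of samples needed to achieve $J\le\epsilon$ with probability $1-\delta$ is
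$$\Theta\big(\epsilon^{-2}\log(1/\delta)\log(\mathrm e+\epsilon^2/\gamma)\big).$$

In comparison, (1) requires $\tilde O(\epsilon^{-2}\gamma^{1-2n}\log(1/\delta))$ samples in the worst case. Finally, the polynomial factor in part (c) is a property of the balanced basis itself.

**Proposition 6 (Cost of the balanced basis).** Let $n=m=1$, $M\ge2$, $\eta\le\bar\rho^2$ and $0<\gamma\le1/4$. Suppose that an offline method returns time-invariant filters. Suppose also that on every system in $\mathcal S_\gamma$, with probability at least $1-\delta$, it achieves $\tilde J(S)\le\epsilon$ for some balancing $S$. Then $\epsilon\ge\frac1{64}\sqrt{\eta/\gamma}-1$.

Here $\operatorname{tr}\Gamma=O(1/\gamma)$, so this matches part (c) when $\gamma\ll\eta$.

## 6. Conclusions & Future Work

For forecasting with a linear filter learned offline, the spectral gap multiplies the sample complexity by a factor of order exactly $\log(\mathrm e+\epsilon^2/\gamma)$. For state estimation up to similarity, it costs nothing.

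Our forecasting bounds are sharp in $N$, $\delta$ and $\gamma$, but we have not optimized the dependence on the dimensions. The burn-in constant $c_0$ given by our proof can be exponential in $n$. The lower bound uses the initial condition $x_0=0$ of TMP, and a stationary training trajectory may lead to a different rate. It would also be useful to know the best guarantee for a filter designed without a lower bound on the gap.

## Appendix A. Preliminaries

By Cramer's rule, a matrix of norm $O(1)$ has a resolvent of norm $O(1)$ at any fixed positive distance from its spectrum. Apply this to $F$ on $|z|\ge\rho_1$. A Neumann series and Cauchy's formula then show that every $\hat F$ close enough to $F$ satisfies
$$\rho(\hat F)<\rho_1,\qquad\|\hat F^t\|=O(\rho_1^t).\tag{6}$$

For $r=\mathrm e^{-h}$ and complex $u$, direct expansion gives
$$|1-ru|^2-r|1-u|^2=(1-r)(1-r|u|^2).\tag{7}$$
Write $a_h(w)=a(\mathrm e^{-h}w)$. Since $\rho(A)\le1$, identity (7) implies
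$$|a(w)/a_h(w)|\le\mathrm e^{nh/2}\qquad(|w|\le1).\tag{8}$$

The first part of the next lemma rests on a Bernstein-type inequality for rational functions (compare Borwein and Erdélyi, 1996).

**Lemma 7 (Comparison of discounted norms).** Let $P$ be a matrix polynomial of degree at most $d$.

(i) If $G=P/\prod_{i=1}^d(1-\alpha_iw)$ with all $|\alpha_i|<1$, then
$$\|G\|_0\le\mathrm e^{sD}\|G\|_s,\qquad D=\sum_{i=1}^d\frac{1+|\alpha_i|}{1-|\alpha_i|}.$$

(ii) If $d\ge n$, $0<s\le1/d$ and $s'>0$, then
$$\|P/a\|_{s'}\le\mathrm e^{4n}(1+s/s')^n\|P/a\|_s .$$

*Proof.* (i) It suffices to treat a scalar $G$ with $\|G\|_0=1$. Let $\mathcal B=\prod_i\frac{w-\bar\alpha_i}{1-\alpha_iw}$. On the circle $w=\mathrm e^{i\omega}$,
$$g\triangleq\mathcal B\,\overline G=\frac{w^d\,\overline P}{\prod_i(1-\alpha_iw)}$$
has no negative Fourier modes. Let $\partial=-i\,d/d\omega$. On the circle, $|\mathcal B|=1$ and $\partial\mathcal B/\mathcal B=\sum_i\frac{1-|\alpha_i|^2}{|1-\alpha_iw|^2}\le D$. Hence
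$$0\le\langle\partial g,g\rangle=\int\frac{\partial\mathcal B}{\mathcal B}\,|G|^2\,\frac{d\omega}{2\pi}-\sum_tt|G_t|^2\le D-\sum_tt|G_t|^2 .$$
Jensen's inequality gives $\sum_t\mathrm e^{-2st}|G_t|^2\ge\mathrm e^{-2sD}$.

(ii) An inverse root of modulus at most $\mathrm e^{-s}$ contributes at most $1+2/s$ to $D$. So for $P/a_s$ we have $sD\le2n+1$. By (i) and (8), $\|P/a_s\|_0\le\mathrm e^{4n}\|P/a\|_s$. For $|u|\le\mathrm e^{-s'}$,
$$\frac{|1-\mathrm e^{-s}u|}{|1-u|}\le1+\frac{s|u|}{1-|u|}\le1+\frac s{s'} .$$
Therefore $\|P/a\|_{s'}\le(1+s/s')^n\|P/a_s\|_0$. ∎

## Appendix B. Proofs of the Estimation Guarantees

### Proof of Theorem 1

After a change of coordinates we may take $S_0=I$. Then (6) holds.

Choose $\varrho$ in the middle third of $[\rho_1,1]$, at distance at least $(1-\rho_1)/(6n+6)$ from the modulus of every eigenvalue of $A$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues outside the circle $|z|=\varrho$. For $t\ge1$, let $A_+^{-t}$ be the inverse of $A^t$ on the range of $\Pi$, extended by zero on the kernel of $\Pi$. On this circle the resolvent has norm $O(1)$, and its Laurent expansion is
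$$(zI-A)^{-1}=\sum_{t\ge0}z^{-t-1}A^t(I-\Pi)-\sum_{t\ge0}z^tA_+^{-t-1}.$$
Cauchy's estimates give $\|A^t(I-\Pi)\|=O(\varrho^t)$ and $\|A_+^{-t}\|=O(\varrho^{-t})$. In particular, $\operatorname{rms}((I-\Pi)x)=O(1)$.

Put $\Delta=\hat F+\hat KC-A$, which has norm $O(\epsilon)$, and define
$$Z=\sum_{t\ge0}\hat F^t\Delta A_+^{-t-1},\qquad S=I+Z.$$
The series converges geometrically with ratio $\rho_1/\varrho$. Thus $\|Z\|=O(\epsilon)$, and $ZA-\hat FZ=\Delta\Pi$. It follows that $\hat FS+\hat KC-SA=\Delta(I-\Pi)$. The error $\xi=\tilde x-Sx$ therefore obeys
$$\xi_{k+1}=\hat F\xi_k+\Delta(I-\Pi)x_k+(\hat K-SK)e_k .$$
Both inputs have rms $O(\epsilon)$, and (6) completes the proof. ∎

### Proof of Theorem 2

**Step a: one pole.** For $|u|<1$, define
$$\psi(u)=\log\frac{|1-ru|^2}{r|1-u|^2}.$$
By (7), $\psi\ge0$ and
$$\mathrm e^{\psi(ru)}-1=\frac{(1-r)(1-r^3|u|^2)}{r|1-ru|^2}\ge\frac{(1-r)(1-r|u|^2)}{|1-ru|^2}=1-\mathrm e^{-\psi(u)}.$$
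The function $x\mapsto\log(2-\mathrm e^{-x})$ is increasing and concave. It vanishes at $0$ and exceeds $1/3$ at $1$. Hence
$$\psi(ru)\ge\tfrac13\min\{\psi(u),1\}.\tag{9}$$
If $|u|\le1-\gamma$, the inequality $|1-ru|\le|1-u|+h$ gives $\psi(u)\le\Lambda\triangleq1+2\log(1+h/\gamma)$. Combining this with (9),
$$\psi(u)\le3\Lambda\,\psi(ru)\qquad(|u|\le1-\gamma).\tag{10}$$

**Step b: the estimate locates the poles.** We have $E_0=0$ and $s\le h/2$. For $|w|\le r$, the Cauchy–Schwarz inequality gives
$$\|E(w)\|_F\le\epsilon\Big(\sum_{t\ge1}\mathrm e^{-2(h-s)t}\Big)^{1/2}\le\frac\epsilon{\sqrt h}\le\frac1{100\sqrt m}.$$
So the moduli of the eigenvalues of $E(w)$ sum to at most $1/100$. Consequently, for $|w|\le r$,
$$\big|\log|\det(I+E)|\big|\le\frac1{99},\qquad\frac{\hat a}{a}=\det(I+E)\,\frac{q^m}{b}.\tag{11}$$
In particular, $\hat a$ has no zero in $|w|\le r$. Thus $B$, $\tilde W$ and the filter (4) are stable.

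Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Let $\hat\lambda_1,\dots,\hat\lambda_{2nm}$ be the inverse roots of $\hat a$, so that $|r\hat\lambda_j|<1$. For $|w|=1$, define the nonnegative functions
$$g=\sum_i\psi(\lambda_iw),\qquad g_1=\sum_i\psi(r\lambda_iw),\qquad\hat g_1=\sum_j\psi(r\hat\lambda_jw).$$
Then
$$\hat g_1-g_1=2\log\Big|\frac{(\hat a/a)(r^2w)}{(\hat a/a)(rw)}\Big|+(2nm-n)h .$$
The function $q^m/b$ has at most $3nm$ linear factors. The log-modulus of each changes by at most $h/(1-\rho_1)$ between $rw$ and $r^2w$. By (11) and (5),
$$\hat g_1\ge g_1-\frac4{99}-\frac{12nmh}{1-\bar\rho}\ge g_1-\frac16 .$$

**Step c: the notches cancel the peaks.** We claim that $g-\ell\hat g_1\le1$ on the unit circle.

- If $g_1<1/3$, then (9) gives $g\le3g_1<1$.
- If $g_1\ge1/3$, then $\hat g_1\ge g_1/2$, and (10) gives $g\le6\Lambda\hat g_1\le\ell\hat g_1$.

Put $\theta=2nmh\ell$. On the unit circle, $|B|^2=\mathrm e^{\theta-\ell\hat g_1}$ and $|a_h/a|^2=\mathrm e^{g-nh}$. Therefore
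$$\|B\|_\infty^2\le\mathrm e^\theta,\qquad\|Ba_h/a\|_\infty^2\le\mathrm e^{\theta+1}.\tag{12}$$

**Step d: removing the discount.** The function $G=Ea/a_h$ is a matrix polynomial of degree at most $3n$ divided by $qa_h$. Its constant in Lemma 7(i) satisfies
$$D\le n\Big(1+\frac2h\Big)+\frac{8n}{1-\bar\rho}\le\frac{3n}h,$$
so $sD\le3/2$. With (8), we obtain $\|G\|_0\le\mathrm e^{3/2}\mathrm e^{nh/2}\epsilon\le\mathrm e^2\epsilon$.

The whitening error (3) of $\tilde W$ is
$$\tilde E=(B-1)I+BE=(B-1)I+(Ba_h/a)\,G.$$
Since $B(0)=1$, we have $\|B-1\|_0^2=\|B\|_0^2-1$. By (12),
$$\|\tilde E\|_0^2\le2m(\mathrm e^\theta-1)+2\mathrm e^{\theta+5}\epsilon^2\le3m(\mathrm e^\theta-1).\tag{13}$$
The last step uses $2\mathrm e^5\epsilon^2\le h/2\le1-\mathrm e^{-\theta}$.

**Step e: forecasts.** We have $CA^jx=w^{-j}(H-[H]_j)e$, and so
$$\tilde X^{(j)}-CA^jx=w^{-j}\big([H]_j-[\tilde H]_j-[\tilde H]_j(\tilde WH-I)\big)e .$$
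The bracket is divisible by $w^{j+1}$. It therefore equals the part of $-[\tilde H]_j(\tilde WH-I)$ of degree greater than $j$. The rms error of block $j$ is thus at most $\|[\tilde H]_jR^{1/2}\|_\infty\|\tilde E\|_0$.

Let $\zeta=n\|\tilde E\|_0^2$, so that $\sum_{t<n}\|\tilde E_t\|\le\sqrt\zeta$. We also have $\tilde E_0=0$, and $\|H_t\|\le M^2$ for $t<n$. Expanding $\tilde HR^{1/2}=HR^{1/2}(I+\tilde E)^{-1}$ up to degree $n-1$ gives
$$\|[\tilde H]_jR^{1/2}\|_\infty\le nM^{5/2}\sum_{i<n}\zeta^{i/2}\le n^2M^{5/2}(1+\zeta)^{(n-1)/2}.$$
Summing over the $n$ blocks,
$$J^2\le n^4M^5\zeta(1+\zeta)^{n-1}\le n^4M^5\big((1+\zeta)^n-1\big).$$
For $k\ge1$ and $x\ge0$ we have $k(\mathrm e^x-1)\le\mathrm e^{kx}-1$. Applied to (13), this gives $1+\zeta\le\mathrm e^{3nm\theta}$. Applied again, it gives $\log(1+J^2)\le3n^6mM^5\theta$, which is the claim. ∎

## Appendix C. Identification Algorithm and Analysis

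The algorithm uses two subroutines.

**Regression** $\mathrm{Reg}(q,p,\mathcal I)$. Form the prefiltered signal $u=q^{-1}y$. Find $\hat Q=I+\sum_{t=1}^p\hat Q_tw^t$ minimizing $\sum_{k\in\mathcal I}\|(\hat Qu)_k\|^2$. Return $\hat W=\hat Q/q$.

**Realization** $\mathrm{Real}(\hat W)$. Form the block Hankel matrices $\hat{\mathcal H}=(-\hat W_{i+j-1})_{i,j=1}^n$ and $\hat{\mathcal H}^+=(-\hat W_{i+j})_{i,j=1}^n$. Let $\hat U\hat\Sigma\hat V^*$ be the rank-$n$ truncated SVD of $\hat{\mathcal H}$. Set $\hat F=\hat U^*\hat{\mathcal H}^+\hat V\hat\Sigma^\dagger$. Let $\hat C$ be the first block row of $\hat U$, and $\hat K$ the first block column of $\hat U^*\hat{\mathcal H}$. Set $\hat A=\hat F+\hat K\hat C$.

> **Algorithm 1.**
> 1. Run $\mathrm{Reg}(1,\lceil\log^2(1/\eta)\rceil,\{0,\dots,\lfloor N/2\rfloor\})$. Apply Real to the result, obtaining a closed-loop matrix $\hat F'$.
> 2. Set $\hat b=\det(I-w\hat F')$ if $\rho(\hat F')\le\rho_1$, and $\hat b=1$ otherwise.
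> 3. Return $\hat W=\mathrm{Reg}(\hat b^2,2n,\{\lfloor N/2\rfloor+1,\dots,N\})$ and $(\hat A,\hat C,\hat K)=\mathrm{Real}(\hat W)$.

### C.1 Regression step

Let $\nu=(2/(1-\bar\rho))^{2n}$ and $\bar n=n+\log\nu$. Both prefilters in Algorithm 1 satisfy
$$q(0)=1,\qquad\nu^{-1}\le|q(w)|\le\nu\quad(|w|\le1).\tag{14}$$
Define $\kappa(p)=\kappa_0\,\bar n^2mp\log(2\bar nmp)$, where $\kappa_0$ is a sufficiently large absolute constant.

**Lemma 8 (Regression).** Consider a system in $\mathcal S_0$. Let $\mathcal I\subset\{0,\dots,N\}$ be an interval with at least $N/2$ points. Let $q$ satisfy (14) and depend only on outputs before $\mathcal I$. Put $s=\kappa(p)\eta$, and assume $s(n+p)\le1$.

With probability at least $1-\delta/2$, the output of $\mathrm{Reg}(q,p,\mathcal I)$ satisfies
$$\|E\|_s^2\le\kappa_1m\,(s+\|\beta\|_\infty^2)$$
for every scalar $\beta\in\mathcal H_\infty$ such that $\beta(0)=0$ and $q(1-\beta)W$ is a polynomial of degree at most $p$. Here $\kappa_1\ge1$ is an absolute constant.

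*Proof.* Least squares commutes with the change of coordinates $y\mapsto R^{-1/2}y$, so assume $R=I$. Let $d=mp$ and $\Psi=[wH;\dots;w^pH]$. The regressors are $\phi=(\Psi/q)e$, and their Gram matrix is $V=\sum_{k\in\mathcal I}\phi_k\phi_k^*$.

Define the matrix $\Xi_q$ by $v^*\Xi_qv=\|v^*\Psi/q\|_s^2$. It is positive definite because $H(0)=I$. By (14), $\Xi_q\succeq\nu^{-2}\Xi_1$. Set
$$\bar V=N^{-1}\Xi_q^{-1/2}V\Xi_q^{-1/2}.$$

**Step a: upper bound on $\bar V$.** Let $Y=\Psi e$ and $V_1=\sum_{k=0}^NY_kY_k^*$. Causality and (14) give $V\preceq\nu^2V_1$ on every sample path. By Lemma 7(ii),
$$\mathbb E\,v^*V_1v\le2N\mathrm e^2\|v^*\Psi\|_{1/N}^2\le2N\mathrm e^{2+8n}(1+sN)^{2n}\,v^*\Xi_1v .$$
Apply Markov's inequality to $\operatorname{tr}(\Xi_1^{-1}V_1)$. With probability at least $1-\delta/8$,
$$\operatorname{tr}\bar V\le U\triangleq16\,\delta^{-1}d\,\nu^4\mathrm e^{2+8n}(1+sN)^{2n}.$$
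Since $sN=\kappa(p)\log(1/\delta)$, we have $\log U\lesssim\bar n\log\kappa(p)\,\log(1/\delta)$. For $\kappa_0$ large enough, it follows that
$$d\log U\le10^{-5}\,Ns/\bar n .\tag{15}$$

**Step b: lower bound on $\bar V$.** Condition on the noise before $\mathcal I$, which fixes $q$. Fix $v$ with $v^*\Xi_qv=1$, and let $f=v^*\Psi/q$. Put $T=\lceil11\bar n/s\rceil$, and note that $4T\le N$. By (14) and Lemma 7(ii),
$$\sum_{t\ge T}\mathrm e^{-2st}\|f_t\|^2\le\mathrm e^{-sT}\|f\|_{s/2}^2\le\mathrm e^{-sT}\nu^4\mathrm e^{8n}9^n\le\tfrac12 .$$
Hence $\sum_{t<T}\|f_t\|^2\ge1/2$.

The interval $\mathcal I$ contains $L\ge N/(8T)$ disjoint blocks of length $2T$. Let $Z$ be the sum of $(v^*\phi_k)^2$ over one block, and condition on the noise before that block. The variables $v^*\phi_k$ are then Gaussian, and the last $T$ of them have variance at least $1/2$. So $\mathbb EZ\ge T/2$.

Every Gaussian scalar $\xi$, centered or not, has $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Minkowski's inequality then gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge T/4$ with conditional probability at least $1/12$.

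The number of blocks with $Z\ge T/4$ thus stochastically dominates a $\mathrm{Binomial}(L,1/12)$ variable. By the Chernoff bound,
$$\mathbb P\big(v^*Vv<N/768\big)\le\mathrm e^{-L/96}\le\exp(-10^{-4}Ns/\bar n).$$

Take a $(60\sqrt U)^{-1}$-net of the unit sphere with at most $(180\sqrt U)^d$ points. Apply the last bound to $v=\Xi_q^{-1/2}v'$ for each net point $v'$. By (15), the total failure probability is at most $\delta/8$. Together with Step a, every unit vector $v'$ then has $\|\bar V^{1/2}v'\|\ge768^{-1/2}-1/60\ge1/60$. That is,
$$V\succeq V_\circ\triangleq N\Xi_q/3600 .$$

**Step c: the noise.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_k$ be predictable, let the scalars $\varepsilon_k$ be conditionally standard Gaussian, and fix $V_\circ\succ0$. Then with probability at least $1-\delta'$,
$$\Big\|(V_\circ+V)^{-1/2}\sum_k\phi_k\varepsilon_k\Big\|^2\le\log\det(I+V_\circ^{-1}V)+2\log(1/\delta').$$
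Apply this, conditionally on the noise before $\mathcal I$, to each coordinate of $e$ with $\delta'=\delta/(8m)$. Using Steps a and b and (15), we get
$$\Big\|\sum_{k\in\mathcal I}e_k\phi_k^*V^{-1/2}\Big\|_F^2\lesssim md\log U\le mNs .$$
A chi-square tail bound also gives $\sum_{k\le N}\|e_k\|^2\le8mN$, except with probability $\mathrm e^{-N}\le\delta/8$. The four failure events have total probability at most $\delta/2$, and none depends on $\beta$.

**Step d: the error.** Let $Q=q(1-\beta)W$, so that $Qu=e-\beta e$. Let $\Delta=[\hat Q_1-Q_1,\dots,\hat Q_p-Q_p]$. The normal equations read
$$\Delta V=-\sum_{k\in\mathcal I}\big(e_k-(\beta e)_k\big)\phi_k^* .$$
The matrix with rows $\phi_k^*V^{-1/2}$ has orthonormal columns, and $\sum_{k\le N}\|(\beta e)_k\|^2\le8mN\|\beta\|_\infty^2$. Therefore
$$\|\Delta V^{1/2}\|_F^2\lesssim mN(s+\|\beta\|_\infty^2).$$
Finally, $E=\Delta\Psi/q-\beta I$, and by Step b,
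$$\|\Delta\Psi/q\|_s^2=\|\Delta\,\Xi_q^{1/2}\|_F^2\le3600\,\|\Delta V^{1/2}\|_F^2/N .$$
Since $\|\beta I\|_s^2\le m\|\beta\|_\infty^2$, the claim follows. ∎

### C.2 Realization step

The following is a version of the standard robustness of the Ho–Kalman procedure (see Oymak and Ozay, 2019).

**Lemma 9 (Realization).** Suppose $\|E\|_s\le\xi$, with $s\le1$ and $\xi$ small enough. Then there is an $S_0$ with $\|S_0\|,\|S_0^{-1}\|=O(1)$ such that $(\hat F,\hat A,\hat C,\hat K)$ is within $O(\xi)$ of $(S_0FS_0^{-1},S_0AS_0^{-1},CS_0^{-1},S_0K)$.

*Proof.* Since $\hat W-W=R^{1/2}ER^{-1/2}W$, the coefficients $\hat W_1,\dots,\hat W_{2n}$ have error $O(\xi)$. With $\mathcal O_F=[C;CF;\dots;CF^{n-1}]$, this gives
$$\hat{\mathcal H}=\mathcal O_F\mathcal K+O(\xi),\qquad\hat{\mathcal H}^+=\mathcal O_FF\mathcal K+O(\xi).$$
The identity $C(I-wA)^{-1}=HC(I-wF)^{-1}$ shows that $\mathcal O=\mathcal T\mathcal O_F$. Here $\mathcal T$ is the block lower triangular Toeplitz matrix of $H_0,\dots,H_{n-1}$, which has norm $O(1)$. So $\sigma_n(\mathcal O_F\mathcal K)$ is bounded below, and $\|\hat\Sigma^{-1}\|=O(1)$.

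Let $S_0=\hat U^*\mathcal O_F$. Then $S_0\mathcal K\hat V\hat\Sigma^{-1}=I+O(\xi)$. Thus $\|S_0^{-1}\|=O(1)$ and $\mathcal K\hat V\hat\Sigma^{-1}=S_0^{-1}+O(\xi)$. The claim follows by substituting into the formulas for $\hat F$, $\hat K$ and $\hat U=\hat{\mathcal H}\hat V\hat\Sigma^{-1}$. ∎

## Appendix D. Proof of the End-to-End Result

Choose $c_0$ so that $\eta\le1/c_0$ is small enough for all the steps below. Both applications of Lemma 8 succeed with probability at least $1-\delta$, and we work on this event.

**First regression.** Here $q=1$ and $p=\lceil\log^2(1/\eta)\rceil$, so $\kappa(p)\eta\,(n+p)\le1$. Take $\beta=1-b\,[1/b]_{p-n}$. Then $(1-\beta)W=[1/b]_{p-n}\,bW$ is a polynomial of degree at most $p$, and $\|\beta\|_\infty=O(\rho_1^p)\le\eta$. Lemma 8 gives a discounted error of $O(p\sqrt\eta)\le\eta^{1/3}$. By Lemma 9 and (6),
$$\rho(\hat F')\le\rho_1,\qquad\|\hat b-b\|_\infty=O(\eta^{1/3}).$$

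**Second regression.** Here $q=\hat b^2$ and $p=2n$. Take $\beta=(1-b/\hat b)^2$. Then
$$q(1-\beta)W=(2\hat b-b)\,bW$$
is a polynomial of degree at most $2n$, and $\|\beta\|_\infty^2=O(\eta^{4/3})\le\eta$. With $s=\kappa(2n)\eta$, Lemma 8 gives
$$\|E\|_s^2\le2\kappa_1ms.\tag{16}$$

**Part (a).** Take $h=\kappa_2\eta$, where $\kappa_2=2\cdot10^4\kappa_1nm^2\kappa(2n)$. By (16), condition (5) holds with $\epsilon^2=2\kappa_1ms$. Also $\ell\lesssim\log\kappa_2\cdot\log(\mathrm e+\eta/\gamma)$. Theorem 2 gives the claim with $c_1\asymp n^7m^2M^5\kappa_2\log\kappa_2$.

**Part (b).** By (16) and Lemma 9, the parameter errors are $O(\sqrt\eta)$ in a well-conditioned basis $S_0$. Apply Theorem 1. Since $\|S-S_0\|=O(\sqrt\eta)$, the parameter errors remain $O(\sqrt\eta)$ in the basis $S$.

**Part (c).** Work in the basis of part (b). Let $G_o=\mathcal O_{f_0}^*\mathcal O_{f_0}$ and $G_c=\mathcal K_{p_0}\mathcal K_{p_0}^*$. A matrix $S$ is balancing exactly when $X=S^*S$ solves $XG_cX=G_o$, that is, when
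$$X=G_c^{-1/2}\big(G_c^{1/2}G_oG_c^{1/2}\big)^{1/2}G_c^{-1/2}.$$
Both Gramians and their inverses have norm $O(1)$. By (6), their plug-in estimates have error $O(\sqrt\eta)$, uniformly in $p_0$. The formula for $X$ is smooth on positive definite pairs, so the plug-in estimate satisfies $\|\hat X^{1/2}-X^{1/2}\|=O(\sqrt\eta)$.

The CE filter of the balanced estimate outputs $\hat X^{1/2}\tilde x$, and
$$\operatorname{rms}\big(\hat X^{1/2}\tilde x-X^{1/2}x\big)\le O(1)\operatorname{rms}(\tilde x-x)+O(\sqrt\eta)\operatorname{rms}(x)=O\big(\sqrt{\eta(1+\operatorname{tr}\Gamma)}\big).$$
This proves Theorem 3. ∎

## Appendix E. Proofs of the Lower Bounds

Let $P$ and $P'$ be two laws of the training data together with the method's internal randomness. For any event $\mathcal E$, the data processing inequality gives $P(\mathcal E)\log(1/P'(\mathcal E))\le\mathrm{KL}(P\|P')+\log2$. Since $\delta\le1/16$,
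$$\mathrm{KL}(P\|P')\le N\eta/8\ \text{ and }\ P'(\mathcal E)\le\delta\quad\Longrightarrow\quad P(\mathcal E)\le3/8 .\tag{17}$$

### Proof of Theorem 4

**Step a: the systems.** For complex $\lambda$ with $1/2\le|\lambda|\le1-\gamma$, let
$$a^\lambda=(1-\lambda w)(1-\bar\lambda w)(1+w/2)^{n-2}.$$
Take $R=I$. Let the first output be $y^{(1)}=(1/a^\lambda)e^{(1)}$, and let the other outputs be white noise.

Use the last $n$ values of $y^{(1)}$ as the state. Then $F$ is a nilpotent shift, $\mathcal K\mathcal K^*=I$ and $\rho(A)=|\lambda|$. The system is observable because $a^\lambda$ has degree exactly $n$. By compactness of $\{1/2\le|\lambda|\le1\}$, all these systems lie in $\mathcal S_\gamma$ once $M\ge M_0(n)$.

Write $P_\lambda$ for the law of the data. For a purely imaginary reference point $it$ with $1/2\le t<1$, the chain rule gives
$$\mathrm{KL}(P_{it}\|P_\lambda)\le\frac N2\Big\|\frac{a^\lambda}{a^{it}}-1\Big\|_0^2\le8N|\lambda-it|^2\,\Big\|\frac1{1+t^2w^2}\Big\|_0^2\le\frac{8N|\lambda-it|^2}{1-t}.\tag{18}$$
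Define $f_\lambda(\omega)=|(1-\lambda\mathrm e^{-i\omega})(1-\bar\lambda\mathrm e^{-i\omega})|^{-2}$, and note that $\int_{-\pi}^\pi\log f_\lambda\,d\omega=0$.

**Step b: one filter serving several systems.** Let $\mu$ be a probability measure on these values of $\lambda$. Suppose that a fixed linear filter has $J\le\epsilon$ for $\mu$-almost every $\lambda$. We claim that
$$\log(1+\epsilon^2)\ge\frac1{2\pi}\int_{-\pi}^\pi\log f_\mu\,d\omega,\qquad f_\mu\triangleq\int f_\lambda\,d\mu(\lambda).\tag{19}$$

Consider the filter's one-step forecast of $y^{(1)}$. The other outputs are independent of $y^{(1)}$, so deleting their coefficients can only reduce the error. The first $T$ prediction residuals are then obtained from the first $T$ values of $y^{(1)}$ by a unit lower triangular matrix $L_T$. Let $\Sigma_{\lambda,T}$ be the covariance of these values. Since innovations are orthogonal to the past,
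$$\limsup_{T\to\infty}T^{-1}\operatorname{tr}(L_T\Sigma_{\lambda,T}L_T^*)\le1+\epsilon^2\qquad\text{for }\mu\text{-almost every }\lambda.$$

For fixed $\gamma$, both $a^\lambda$ and $1/a^\lambda$ are uniformly bounded on the unit disc. So the eigenvalues of $\Sigma_{\lambda,T}$ lie in a compact subset of $(0,\infty)$ independent of $\lambda$ and $T$. The normalized traces above are therefore mutually comparable, and hence uniformly bounded. Put $\Sigma_T=\int\Sigma_{\lambda,T}\,d\mu$. The reverse Fatou lemma, the AM–GM inequality and $\det L_T=1$ give
$$1+\epsilon^2\ge\limsup_{T\to\infty}\,(\det\Sigma_T)^{1/T}.$$

Let $\Sigma_T^\infty$ be the $T\times T$ Toeplitz matrix with symbol $f_\mu\,|1+\mathrm e^{-i\omega}/2|^{-2(n-2)}$. It is the average of the stationary covariances. The difference $\Sigma_T^\infty-\Sigma_T$ is positive semidefinite, with trace at most $\sup_\lambda\sum_tt\,|(1/a^\lambda)_t|^2<\infty$. Hence
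$$0\le\log\det\Sigma_T^\infty-\log\det\Sigma_T\le\operatorname{tr}\big(\Sigma_T^{-1}(\Sigma_T^\infty-\Sigma_T)\big)$$
is bounded in $T$.

Szegő's limit theorem (Grenander and Szegő, 1958) states that, for a positive continuous symbol, $T^{-1}\log\det\Sigma_T^\infty$ converges to the mean of the logarithm of the symbol. The factor $|1+\mathrm e^{-i\omega}/2|$ contributes zero to this mean. This proves (19).

**Step c: the parametric term.** Take $\lambda_0=i/2$ and $\lambda_1=i(1/2+\Delta)$, with $\Delta=\sqrt\eta/12$. By (17) and (18), under $P_{\lambda_0}$ the method returns a filter with $J\le\epsilon$ on both systems with probability at least $1-3/8-1/16>0$.

Apply (19) with $\mu$ uniform on the two points. With $\varphi=\frac12\log(f_{\lambda_0}/f_{\lambda_1})$, we have $f_\mu=\sqrt{f_{\lambda_0}f_{\lambda_1}}\cosh\varphi$. The function $\varphi$ is bounded by an absolute constant, and its second Fourier coefficient has modulus $(\Delta+\Delta^2)/2$. Thus
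$$\log(1+\epsilon^2)\ge\frac1{2\pi}\int\log\cosh\varphi\,d\omega\gtrsim\int\varphi^2\,d\omega\gtrsim\eta .\tag{20}$$
Put $\tau=\eta/256$. If $\gamma>\tau$, then (20) already proves the theorem. Assume from now on that $\gamma\le\tau$.

**Step d: the filter must serve many frequencies.** For $\vartheta\in[\pi/2-\tau,\pi/2]$, let $\lambda(\vartheta)=(1-\gamma)\mathrm e^{i\vartheta}$. Take the reference point $i(1-\tau)$, which is within $2\tau$ of every $\lambda(\vartheta)$. By (18), each divergence is at most $32N\tau=N\eta/8$.

Let $\Omega$ be the random set of $\vartheta$ for which the returned filter has $J\le\epsilon$ on system $\lambda(\vartheta)$. By (17) and Fubini's theorem, the expected length of $\Omega$ under the reference law is at least $5\tau/8$. Fix a filter with $|\Omega|\ge\tau/2$. Let $\mu$ be the law of $\lambda(\vartheta)$ for $\vartheta$ uniform on $\Omega$.

**Step e: the cost of doing so.** By Jensen's inequality, $\log f_\mu-\int\log f_\lambda\,d\mu\ge0$ at every frequency. The integral of this difference over the circle is $\int\log f_\mu\,d\omega$. We may therefore restrict the integral to $\mathcal A=[\pi/2-2\tau,\pi/2+\tau]$, and (19) gives
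$$2\pi\log(1+\epsilon^2)\ge\int_{\mathcal A}\log(\tau^2f_\mu)\,d\omega-\int\!\!\int_{\mathcal A}\log(\tau^2f_\lambda)\,d\omega\,d\mu .\tag{21}$$
For $\omega\in\mathcal A$, we have $f_{\lambda(\vartheta)}(\omega)\asymp(\gamma^2+(\vartheta-\omega)^2)^{-1}$. Since $\int_{\mathcal A}\log\frac{\tau^2}{(\vartheta-\omega)^2}\,d\omega\lesssim\tau$, the double integral in (21) is at most an absolute constant times $\tau$.

For the first integral, define
$$\chi(\omega)=\frac1\pi\int_\Omega\frac{\gamma\,d\vartheta}{\gamma^2+(\vartheta-\omega)^2}\in[0,1].$$
On $\mathcal A$ we have both $\tau^2f_\mu\gtrsim1$ and $\tau^2f_\mu\gtrsim\chi\tau/\gamma$. Hence
$$\tau^2f_\mu\gtrsim1+\chi\tau/\gamma\ge(1+\tau/\gamma)^\chi .$$
For each $\vartheta\in\Omega$, the arc $\mathcal A$ contains $[\vartheta-\gamma,\vartheta+\gamma]$, which carries half the mass of the Cauchy kernel. So $\int_{\mathcal A}\chi\,d\omega\ge|\Omega|/2\ge\tau/4$. Substituting into (21),
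$$\tau\log(1+\tau/\gamma)\lesssim\log(1+\epsilon^2)+\tau .$$
Together with (20), this gives $\eta\log(\mathrm e+\eta/\gamma)\lesssim\log(1+\epsilon^2)$. ∎

### Proof of Proposition 6

Take $A=1-\gamma$ and $C=R=1$. Consider the two gains $K=A$ and $K'=A+\Delta$, with $\Delta=\sqrt{\eta/8}$. Both systems lie in $\mathcal S_\gamma$. Their transfer functions are $H=1/(1-Aw)$ and $H'=(1+\Delta w)H$.

The divergence of the first law from the second is at most $\frac N2\|(1+\Delta w)^{-1}-1\|_0^2\le N\eta/8$. By (17), some filter $G$ has error at most $\epsilon$ on both systems, with balancing scalars $S$ and $S'$ respectively.

A balancing scalar satisfies $S^4=G_o/G_c$. The two systems share the same $G_o\ge1$. The first has $G_c=A^2$, and the second has $G_c\ge(A+\Delta)^2$. Hence
$$|S|\ge1,\qquad|S'|\le|S|(1+\Delta)^{-1/2}\le|S|(1-\Delta/4).$$

Since $x=y-e$, the error on the first system is $((G-S)H+S)e$, and likewise on the second. Using $\|(1+\Delta w)^{-1}\|_\infty\le2$, we find that both $\|(G-S)H\|_0$ and $\|(G-S')H\|_0$ are at most $2(\epsilon+|S|)$. The triangle inequality and $\|H\|_0\ge(2\gamma)^{-1/2}$ give
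$$\frac{|S|\,\Delta}{4\sqrt{2\gamma}}\le|S-S'|\,\|H\|_0\le4(\epsilon+|S|).$$
Dividing by $4|S|$ and using $|S|\ge1$ yields $\epsilon\ge\frac1{64}\sqrt{\eta/\gamma}-1$. ∎
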